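# Critical width growth for deep information propagation in noisy rectifier neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that multiplicative noise confines information in a random ReLU network to a finite depth scale $\xi_c$, even at critical initialisation. We determine when widening the layers removes this limit. We consider networks with independent Gaussian weights and zero biases. The normalised output is observed in Gaussian readout noise by a decoder that knows the weights.

If the widths grow by a factor $b$ per layer, the critical factor is $e^{1/\xi_c}$. Above it, and for a large enough first layer, a linear classifier separates two given inputs at every depth, at any fixed level of readout noise. Below it, a sufficiently large fixed readout noise defeats every decoder.

With an accurate readout, noise distributions that share a mean field theory behave differently. Under dropout every $b>1$ suffices, using an exhaustive decoder. Under noise with a bounded density, $b$ must be bounded away from one. Finally, we optimise over all architectures with at most $N$ units per layer, at a fixed positive readout noise. The greatest attainable depth has order $\ln^2N$ under dropout and order $\ln N$ under Gaussian or Laplace noise.

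## 1 Introduction

Much of what is known about initialising deep networks comes from following variances and correlations through infinitely wide random layers (Poole et al., 2016; Schoenholz et al., 2017). Pretorius et al. (2018) did this for ReLU networks with injected noise. They showed that multiplicative noise with second moment $\mu_2$ is offset by the weight variance $\sigma_w^2=2/\mu_2$. Correlations nevertheless converge to a fixed point at a geometric rate $\chi=e^{-1/\xi_c}<1$.

The same authors proposed adapting the architecture to the noise, with widths $D_{l+1}=\mu_2D_l$, for the sake of the backward pass. They left open whether the forward pass limits depth regardless of the widths. The correlation map cannot decide this, because the widths do not appear in it. We therefore work at finite width and consider three questions.

*How fast must the layers widen?* We show that the critical growth factor is $1/\chi$. Above it, information reaches every depth and can be read linearly. Below it, no decoder recovers anything from a sufficiently noisy readout. This factor is always strictly larger than $\mu_2$.

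*Is the second moment all that matters about the noise?* For accurate readouts it is not. Under dropout, the growth needed at a small readout noise $\delta$ satisfies $b-1\asymp1/\ln(1/\delta)$. Under noise with a bounded density, slow growth loses the input even when $\delta=0$.

*How deep can the best architecture be?* With at most $N$ units per layer and fixed $\delta>0$, the answer has order $\ln^2N$ under dropout and order $\ln N$ under noise with a bounded density. Dropout networks of constant width reach only $O(\ln N)$.

The closest results concern broadcasting on trees. There the Kesten–Stigum bound (Kesten and Stigum, 1966) is the exact threshold for reconstruction from very noisy leaves (Janson and Mossel, 2004), and it can be beaten when the leaves are seen exactly (Mossel, 2001). Our formulation is modelled on this work. Its proofs use the conditional independence of subtrees, which dense layers lack. Makur et al. (2020) study a related problem on sparse random graphs with Boolean gates.

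For neural networks, Gabrié et al. (2018) and Chen and Xia (2023) give mutual information formulas at fixed depth. Zhou et al. (2021) bound information in noisy binary networks, with a contraction factor that degenerates at large width. Fernandez Sarmiento (2026) refines the mean field theory of dropout. Networks without internal noise have been studied in connection with inversion (Hand and Voroninski, 2018) and with noisy outputs (arXiv:2612.30696). We know of no earlier growth threshold for networks with internal noise, or of an earlier result on the optimal choice of widths.

## 2 Noisy signal propagation with varying width

Let $\phi(t)=\max(t,0)$. The noise $\epsilon$ has mean one, finite moments of all orders, and $\mu_2=\mathbb E\epsilon^2>1$. For dropout, $\epsilon=1/p$ with probability $p\in(0,1)$, and $\epsilon=0$ otherwise. Given a unit vector $x^0\in\mathbb R^{D_0}$, define

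$$
y^l=\sqrt{2/\mu_2}\;\phi(W^lx^{l-1})\odot\epsilon^l,\qquad x^l=y^l/|y^l|,\qquad l=1,\dots,L. \tag{1}
$$

Here $W^l\in\mathbb R^{D_l\times D_{l-1}}$ has standard Gaussian entries, $\odot$ is the entrywise product, and all weights and noise variables are independent.

By homogeneity, $x^l$ is the direction of the signal in the unnormalised network, for any $\sigma_w$. We discard the length, as the correlation map does. If $y^l=0$, we draw $x^l$ uniformly from the sphere. That event is exponentially unlikely in $D_l$.

The correlation map of Pretorius et al. (2018) is

$$
f(c)=\frac1{\mu_2}\left(\frac{c\arcsin c+\sqrt{1-c^2}}{\pi}+\frac c2\right).
$$

It is strictly increasing, satisfies $f'\le1/\mu_2$, and has a unique fixed point $c^*\in(0,1)$. Put

$$
\chi=f'(c^*)=\frac1{\mu_2}\left(\frac12+\frac{\arcsin c^*}{\pi}\right)<\frac1{\mu_2}.
$$

A decoder is given all the weights and the readout

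$$
Y=x^L+\delta D_L^{-1/2}Z,\qquad Z\sim\mathcal N(0,I).
$$

It does not see the noise variables. The parameter $\delta\ge0$ is the relative readout error per unit.

For unit inputs $a,a'$, let $\Delta_L(a,a')$ be the total variation distance between the two laws of $(W^1,\dots,W^L,Y)$. The best classifier succeeds with probability $(1+\Delta_L)/2$. Write $\bar\Delta_L=\sup_{a,a'}\Delta_L(a,a')$.

The input dimension $D_0$ is fixed throughout. Positive constants $c,C$ may depend on the noise distribution and may change between occurrences.

## 3 Critical growth for noisy rectifier networks

In this section $D_l=\lceil nb^l\rceil$ for $l\ge1$, with $b>1$. We use two terms.

- The network **remembers** if $\inf_L\Delta_L(a,a')\to1$ as $n\to\infty$, for all $a\ne a'$.
- The network **forgets** if $\bar\Delta_L\to0$ exponentially fast as $L\to\infty$, for every $n\ge1$.

In the first case, one finite $n$ gives a prescribed error probability at all depths.

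**Theorem 1 (critical growth factor).**

(a) *If $b>1/\chi$, the network remembers for every $\delta\ge0$. A linear classifier suffices.*

(b) *If $b<1/\chi$, there is a finite $\delta_0$, depending only on $b$ and the noise, such that the network forgets for every $\delta\ge\delta_0$.*

For dropout with $p=0.8$ the critical factor is about $1.90$, against $\mu_2=1.25$. For $p=0.5$ it is about $3.51$, against $\mu_2=2$.

The restriction to large $\delta$ in part (b) cannot be removed in general.

**Theorem 2 (accurate readouts).** *There are constants $c,C$, depending only on the noise, for which the following hold.*

(a) *Under dropout, with $1<b\le1/\chi$, the network remembers if $\delta\le e^{-C/(b-1)}$.*

(b) *Under any noise, the network forgets if $(b-1)\ln(2+1/\delta)\le c$.*

(c) *If the noise has a bounded density and $b-1\le c$, the network forgets for every $\delta\ge0$.*

(d) *Let $\kappa=\mathbb E|\epsilon|/\sqrt{2\mu_2}$. Under any noise, the network remembers if $b>16/\kappa^4$ and $\delta\le\kappa/6$. The decoder uses one matrix–vector product per layer.*

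For $\epsilon\sim\mathcal N(1,\sigma^2)$ we have $\mathbb E|\epsilon|\ge\max(1,\sigma\sqrt{2/\pi})$, so $\kappa$ is bounded below uniformly in $\sigma$. By part (d), a single growth factor then works for Gaussian noise of every strength, although $1/\chi\to\infty$ as $\sigma\to\infty$.

The forgetting statements rest on a symmetry. When the weights are counted as part of the output, the layers above any given layer form a rotation-covariant channel on a sphere. Hypercontractivity bounds the information lost by placing more layers in front of such a channel. One layer of width $D$ reduces an information bound $A$ to $A-c\min(A,D)$. A block of $K$ layers reduces it to about $\chi^KA$, provided that $A$ is small compared with the widths.

Theorem 2(a) operates where this proviso fails. All the dropout masks up to layer $l$ take only $O(D_l/(b-1))$ bits to describe. A sufficiently accurate view of layer $l$ identifies most of them.

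## 4 Depth under a width budget

We now allow arbitrary widths. Fix $\delta>0$ and inputs $a\ne a'$. Let $L^*(N)$ be the largest $L$ for which some choice of $D_1,\dots,D_L\le N$ gives $\Delta_L(a,a')\ge1/2$.

**Theorem 3 (greatest attainable depth).** *For all sufficiently large $N$:*

(a) *Under dropout, $c\ln^2N\le L^*(N)\le C\ln^2N$. If all hidden widths are equal, the greatest such depth is at most $C_\delta\ln N$.*

(b) *If the noise has a bounded density, $c\ln N\le L^*(N)\le C\ln N$.*

The architecture in part (a) widens from $N^{1/4}$ to $N^{1/2}$ by a factor $1+\Theta(1/\ln N)$ per layer. It ends with one layer of width $N$, which supplies the accuracy that this slow growth requires.

**Table 1.** Two noise distributions with the same mean field theory.

| Noise | Critical $\sigma_w$ | $1/\chi$ | Growth needed when $\delta=0$ | $L^*(N)$ |
|---|---|---|---|---|
| Dropout, $p=1/2$ | 1 | 3.51 | any $b>1$ | $\Theta(\ln^2N)$ |
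| Gaussian, $\mathcal N(1,1)$ | 1 | 3.51 | $b$ bounded away from 1 | $\Theta(\ln N)$ |

## 5 Discussion

The mean field depth scale has an exact architectural meaning. To carry information to any depth against any fixed readout noise, the width must grow by a factor $e$ every $\xi_c$ layers. For accurate readouts, $\xi_c$ does not determine what is possible, and the distinction between discrete and continuous noise changes even the order of the attainable depth.

The results have several limits.

- They concern the direction of the forward signal at initialisation, in fully connected networks. They make no claim about training.
- The dropout decoder is an exhaustive search, and the hidden layers use exact arithmetic.
- We do not treat $b=1/\chi$ at large readout noise.
- We do not find the exact threshold for Gaussian noise at $\delta=0$, or the leading constants in Theorem 3.

## References

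- Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89.
- Chen, H.-B. and Xia, J. (2023). Free energy of multi-layer generalized linear models. *Commun. Math. Phys.* 400.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Fernandez Sarmiento, L. (2026). Dropout universality: scaling laws and optimal scheduling at the edge-of-chaos. arXiv:2605.21648.
- Gabrié, M. et al. (2018). Entropy and mutual information in models of deep neural networks. arXiv:1805.09785.
- Hand, P. and Voroninski, V. (2018). Global guarantees for enforcing deep generative priors by empirical risk. *COLT*.
- Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376.
- Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32.
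- Kesten, H. and Stigum, B. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.
- Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.
- Makur, A., Mossel, E. and Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory* 66.
- Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11.
- Poole, B. et al. (2016). Exponential expressivity in deep neural networks through transient chaos. arXiv:1606.05340.
- Pretorius, A., Van Biljon, E., Kroon, S. and Kamper, H. (2018). Critical initialisation for deep signal propagation in noisy rectifier neural networks. arXiv:1811.00293.
- Schoenholz, S. et al. (2017). Deep information propagation. arXiv:1611.01232.
- Sibson, R. (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* 14.
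- Stein, E. (1976). Maximal functions: spherical means. *PNAS* 73.
- Zhou, C., Zhuang, Q., Mattina, M. and Whatmough, P. (2021). Information contraction in noisy binary neural networks and its implications. arXiv:2101.11750.
- *The information cost of depth in random ReLU networks* (2026). arXiv:2612.30696.

---

# Supplementary Material

## A Correlation dynamics at finite width

### A.1 Concentration

The iterates of $f$ approach $c^*$ geometrically. In the mean value theorem, the factor at step $j$ is therefore positive and equal to $\chi(1+O(\mu_2^{-j}))$. Hence

$$
|f^K(t)-c^*|\le C\chi^K,\qquad \inf_K\chi^{-K}\big(f^K(1)-f^K(t)\big)>0\quad\text{if }t<1. \tag{2}
$$

A *pass* is a run of (1) with the common weights and its own independent noise. For two passes let $q_l=x^l\cdot x'^l$. Given the earlier layers, the pairs $(y_i^l,y_i'^l)$ are i.i.d., with unit second moments and mixed moment $f(q_{l-1})$. Put

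$$
\mathsf a=\frac{y^l\cdot y'^l}{D_l}-f(q_{l-1}),\qquad \mathsf b=\frac{|y^l|^2}{D_l}-1,\qquad \mathsf b'=\frac{|y'^l|^2}{D_l}-1.
$$

These centred averages have $L^m$ norms at most $C_mD_l^{-1/2}$. Taylor expansion gives

$$
q_l=f(q_{l-1})+\mathsf a-\tfrac12f(q_{l-1})(\mathsf b+\mathsf b')+O(\mathsf a^2+\mathsf b^2+\mathsf b'^2). \tag{3}
$$

When $|\mathsf b|$ or $|\mathsf b'|$ exceeds $1/2$, this holds simply because $|q_l|\le1$. In particular, $\|q_l-f(q_{l-1})\|_m\le C_mD_l^{-1/2}$.

We also need exponential bounds, which can fail for unbounded noise. We obtain them by *pruning*, which means discarding a pass when $y^l$ is atypical.

**Lemma 4.** *For every $s>0$ there is a pruning rule, depending only on $y^l$, that discards a pass with probability at most $C_{s,m}D_l^{-m}$ for every $m$. Given the earlier layers, it satisfies*

$$
\mathbb P\big(|q_l-f(q_{l-1})|>s,\ \text{neither pass is discarded}\big)\le C_se^{-c_sD_l}.
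$$

*The passes may use different noise distributions with the same $\mu_2$. A pass with bounded noise need not be pruned.*

*Proof.* Take $\eta$ small in terms of $s$, and $M$ with $\mathbb E[y_i^2\mathbf 1_{|y_i|>M}]\le\eta/2$. Discard the pass if $\sum_iy_i^2\mathbf 1_{|y_i|>M}>\eta D_l$. Markov's inequality with a high moment gives the first claim.

Let $\bar y_i=y_i\mathbf 1_{|y_i|\le M}$. By Hoeffding's inequality, outside an exponentially unlikely event, $\bar y\cdot\bar y'/D_l$, $|\bar y|^2/D_l$ and $|\bar y'|^2/D_l$ are within $C\sqrt\eta$ of $f(q_{l-1})$, $1$ and $1$. A retained pass has $|y-\bar y|^2\le\eta D_l$, which proves the second claim.

For bounded noise, $y_i^2$ is subexponential, so discarding is itself exponentially unlikely. ∎

### A.2 Proof of Theorem 1(a)

Constants here may depend on $b$, but not on $n\ge1$.

*Moments of the correlation.* By (3) and $f'\le1/\mu_2$, there is $\lambda<1$ such that $\|q_l-c^*\|_m\le C_m\lambda^l$ for all $m$. For any $\eta>0$ and $m\ge1$,

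$$
|f(q)-c^*|\le(\chi+\eta)|q-c^*|+C_{\eta,m}|q-c^*|^m.
$$

It follows that

$$
\|q_l-c^*\|_2\le(\chi+\eta)\|q_{l-1}-c^*\|_2+C\lambda^{ml}+Cb^{-l/2}.
$$

Choose $\varsigma$ with $\max(\chi^2,1/b)<\varsigma<\chi$. Taking $\eta$ small and $m$ large gives $\mathbb E(q_l-c^*)^2\le C\varsigma^l$. Thus (3) becomes

$$
q_{l+1}-c^*=\chi(q_l-c^*)+\mathsf a-\tfrac{c^*}2(\mathsf b+\mathsf b')+R_l,\qquad\mathbb E|R_l|\le C\varsigma^l. \tag{4}
$$

Taking expectations yields $|\mathbb Eq_l-c^*|\le C\chi^l$.

*The classifier.* With the weights fixed, let $\mathbb E'$ denote the average over a fresh pass from $a$ minus the average over a fresh pass from $a'$. This operation annihilates constants. Put $v_l=\mathbb E'x'^l$, and classify by the sign of $v_L\cdot Y$. By symmetry, assume that the true input is $a$.

Let $S_l=v_l\cdot x^l=\mathbb E'q_l$. Applying $\mathbb E'$ to (4) gives

$$
S_{l+1}=\chi S_l+\frac1{D_{l+1}}\sum_i\big(\zeta_i-\mathbb E[\zeta_i\mid W^1,\dots,W^l,x^l]\big)+\mathbb E'R_l.
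$$

Here $\zeta_i=\mathbb E'[y_iy_i'-\tfrac{c^*}2y_i'^2]$ is evaluated at layer $l+1$. The $\zeta_i$ are conditionally i.i.d.

Introduce a second fresh pass. Then $\mathbb E\zeta_i^2=\mathbb E\,\mathbb E'\mathbb E''G$, where $G$ is a fixed bounded function of the three correlations among the passes at layer $l$. The function $G$ is a Gaussian expectation, so it is smooth near $(c^*,c^*,c^*)$, where the covariance is nonsingular.

Expand $G$ at that point. The constant term is annihilated. The linear terms have mean $O(\chi^l)$, and the remainder has mean $O(\varsigma^l)$. Hence $\mathbb E\zeta_i^2\le C\chi^l$. In the same way, $\mathbb E|v_l|^2\le C\chi^l$. Consequently

$$
\mathbb E\big|\chi^{-l-1}S_{l+1}-\chi^{-l}S_l\big|\le C(b\chi)^{-l/2}+C(\varsigma/\chi)^l.
$$

The right side is summable, uniformly in $n$.

For fixed $l$, (3) shows that $S_l\to f^l(1)-f^l(a\cdot a')$ in probability as $n\to\infty$. By (2) and the summable bound, there is $c'>0$ with $\inf_L\mathbb P(S_L\ge c'\chi^L)\to1$.

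The readout noise contributes to $\chi^{-L}v_L\cdot Y$ a term with second moment at most $C\delta^2/(n(b\chi)^L)$. This tends to zero uniformly in $L$. ∎

## B Loss of information

### B.1 Two inequalities on the sphere

Norms of functions on $S^{D-1}$ refer to the uniform probability measure. Let $T_tF(x)$ be the average of $F$ over $\{x':x\cdot x'=t\}$. For $D\ge4$, the operator $T_t$ multiplies spherical harmonics of degree $j$ by

$$
P_j(t)=\mathbb Ez^j,\qquad z=t+i\sqrt{1-t^2}\,u.
$$

This is Laplace's formula for the Gegenbauer polynomials, with $u$ one coordinate of a uniform point of $S^{D-2}$. We have $\mathbb P(|u|>s)\le2e^{-(D-1)s^2/2}$.

We use the hypercontractivity of the Poisson semigroup (Beckner, 1992). If $F_j$ is the degree-$j$ component of $F$, then

$$
\sum_jr^j\|F_j\|_2^2\le\|F\|_{1+r}^2,\qquad0\le r\le1.
$$

Klartag and Regev (2011) combine eigenvalue bounds with hypercontractivity in a similar way.

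**Lemma 5.** *If $s>0$ and $|t|+s\le r\le1$, then $|P_j(t)|\le r^j+2e^{-(D-1)s^2/2}$, and*

$$
\langle F,T_tG\rangle\le\|F\|_{1+r}\|G\|_{1+r}+2e^{-(D-1)s^2/2}\|F\|_2\|G\|_2.
$$

*Proof.* The first claim follows from $|z|\le\min(1,|t|+|u|)$. For the second, expand in harmonics and apply Cauchy–Schwarz and Beckner's inequality. ∎

The next lemma is a dimension-free variant of the spherical maximal theorem (Stein, 1976), proved by the usual dyadic decomposition.

**Lemma 6.** *Let $0<t_0<1<\alpha\le2$. There are $C,D_*$, depending only on $t_0$ and $\alpha$, such that for $D\ge D_*$, $F\in L^2$ and every measure $\nu$ on $[-t_0,t_0]$ of mass at most one,*

$$
\Big\|\Big(\int|T_tF|^2\,\nu(dt)\Big)^{1/2}\Big\|_\alpha\le C\|F\|_\alpha.
$$

*Proof.* Put $\vartheta=2(1-1/\alpha)$ and fix an integer $m\ge2/\vartheta$. For $|t|\le(1+t_0)/2$, differentiating Laplace's formula gives

$$
\sup_j|P_j^{(m)}(t)|\le C\,\mathbb E(1-|z|)^{-m-1}\le C\,\mathbb E(1-u^2)^{-m-1}.
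$$

We used $1-|z|^2=(1-t^2)(1-u^2)$. The density of $u$ is proportional to $(1-u^2)^{(D-4)/2}$, so the last expectation is bounded uniformly in $D\ge2m+6$.

Take a bounded $\psi$ on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,m-1$. For $h\le h_0=(1-t_0)/2$, put $T_t^h=\int T_{t+hs}\psi(s)\,ds$. Regard $T$ and $T^h$ as maps into $L^2(\nu)$-valued functions on the sphere.

By Taylor's formula, $T^h-T$ has norm at most $Ch^m$ on $L^2$. Since $|T^h_tF|\le Ch^{-1}\int_{-1}^1T_s|F|\,ds$, the map $T^h$ has norm at most $C/h$ on $L^1$ and on $L^\alpha$.

By Riesz–Thorin interpolation, $T^{h/2}-T^h$ has norm at most $Ch^{m\vartheta-1}\le Ch$ on $L^\alpha$. Sum over $h=2^{-i}h_0$. ∎

### B.2 A measure of information

Let $\omega=(W^{l+1},\dots,W^L,Y)$. Let $Q$ be the product of the law of these weights and Lebesgue measure in $Y$. For $\delta>0$, let $\Lambda^l_\omega(x)$ be the $Q$-density of $\omega$ given $x^l=x$. If some layers are pruned, this is the density restricted to retained passes. Define

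$$
\mathcal M_l=\int\|\Lambda^l_\omega\|_2\,Q(d\omega).
$$

Without pruning, $2\ln\mathcal M_l$ is the order-two information of Sibson (1969).

An orthogonal matrix $O$ acts on $\omega$ by $W^{l+1}\mapsto W^{l+1}O^\top$, or by $Y\mapsto OY$ if $l=L$. This action preserves $Q$, and

$$
\Lambda^l_{O\omega}(Ox)=\Lambda^l_\omega(x). \tag{5}
$$

**Lemma 7.** *Suppose that $\mathcal M_l\le e^A$, and that a pass is discarded above layer $l$ with probability $\pi$. Then the unpruned network satisfies*

$$
\bar\Delta_L\le\pi+\sqrt{e^{2A}-(1-\pi)^2}.
$$

*Moreover, $\ln\mathcal M_L\le D_L\ln(1+\delta^{-2})$.*

*Proof.* Write $u=\|\Lambda_\omega^l\|_1$ and $v=\|\Lambda^l_\omega\|_2$, so that $\int u\,dQ=1-\pi$. By (5), the integral $\int|\Lambda^l_\omega(x)-u|\,dQ$ does not depend on $x$. It therefore equals its average over $x$, which is at most

$$
\int\sqrt{v^2-u^2}\,dQ\le\Big(\int(v-u)\,dQ\int(v+u)\,dQ\Big)^{1/2}.
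$$

Restoring the discarded mass proves the bound for any two values of $x^l$. Convexity of total variation extends it to any two inputs.

For the last claim, Cauchy–Schwarz gives $\mathcal M_L^2\le\sup_x\int\Lambda_y^L(x)^2/h(y)\,dy$ for any probability density $h$. Take $h$ to be the density of $\mathcal N(0,(1+\delta^2)I/D_L)$. The integral is then at most $(1+\delta^{-2})^{D_L/2}e^{D_L/(2+\delta^2)}$, and $1/(2+\delta^2)\le\ln(1+\delta^{-2})$. ∎

Now let $j<l$. Run two passes from a common uniform point at layer $j$. Let $X,X'$ be their values at layer $l$, and let $I$ indicate that both are retained. Let $O$ be an independent Haar orthogonal matrix. By (5) and the invariance of $Q$,

$$
\mathcal M_j=\int\mathbb E\sqrt{\mathbb E\big[\Lambda^l_\omega(OX)\Lambda^l_\omega(OX')\,I\;\big|\;W^{j+1},\dots,W^l,O\big]}\;Q(d\omega). \tag{6}
$$

We will also use Hölder's inequality in the form

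$$
\int\|\Lambda^l_\omega\|_\alpha\,dQ\le\int u^{1-\vartheta}v^\vartheta\,dQ\le\mathcal M_l^{\vartheta},\qquad\vartheta=2(1-1/\alpha),\quad1\le\alpha\le2. \tag{7}
$$

### B.3 One layer

**Proposition 8.** *Suppose that $\mathcal M_l\le e^A$ with $A\ge0$. The following hold for all widths.*

(a) *With or without pruning, $\ln\mathcal M_{l-1}\le A-c\min(A,1)$.*

(b) *Suppose that the noise is bounded, or that layer $l$ is pruned as in Lemma 4 with $s=(1-1/\mu_2)/4$. Then $\ln\mathcal M_{l-1}\le A-c\min(A,D_l)$.*

(c) *If the noise has a bounded density, then $\ln\mathcal M_{l-1}\le CD_l$. If the hypothesis of (b) also holds, then $\ln\mathcal M_{l-1}\le(1-c)A$.*

*Proof.* Write $\Lambda=\Lambda_\omega^l$, $D=D_l$, $q=X\cdot X'$ and $r=1/\mu_2+2s<1$. The correlation $q$ concentrates at $f(1)=1/\mu_2$. By (6) and Jensen's inequality,

$$
\mathcal M_{l-1}\le\int\sqrt{H}\,dQ,\qquad H=\mathbb E[\Lambda(OX)\Lambda(OX')I].
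$$

For $D\ge4$ we have $H=\mathbb E[\langle\Lambda,T_q\Lambda\rangle I]$.

(a) We claim that $H\le u^2+\theta^2(v^2-u^2)$, with $\theta<1$ independent of $D$. For large $D$, (3) and Lemma 5 give $\sup_{j\ge1}|P_j(q)|\le(1+r)/2$ with probability at least $1/2$, which proves the claim.

For bounded $D$, all pre-activations are negative with probability $2^{-D}$. On that event $X,X'$ are independent and uniform, and the conditional mean is at most $u^2$. Otherwise it is at most $v^2$. So the claim holds here too.

It follows that $\sqrt H\le u+\theta(v-u)$. Hence $\mathcal M_{l-1}\le1-\theta+\theta e^A$, which implies (a).

(b) Lemmas 4 and 5 give $\sqrt H\le\|\Lambda\|_{1+r}+Ce^{-cD}v$. By (7),

$$
\ln\mathcal M_{l-1}\le A-c\min(A,D)+C.
$$

Use this when $\min(A,D)\ge2C/c$, and use (a) otherwise.

(c) Let $\varrho$ be the noise density and $\varphi$ the standard Gaussian density. Let $h(y\mid g)$ be the density of $\phi(g)\epsilon$ with respect to $\lambda$, the sum of Lebesgue measure and a unit mass at zero. By Minkowski's inequality, revealing $y^l$ can only increase $\mathcal M_{l-1}$. Jensen's inequality over $W^l$ then gives

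$$
\mathcal M_{l-1}\le\Big(\int\sqrt{\mathbb E_g\,h(y\mid g)^2}\;\lambda(dy)\Big)^{D}.
$$

The atom contributes at most one. For $y\ne0$,

$$
\mathbb E_g\,h(y\mid g)^2=\int_0^\infty\frac{\varrho(y/g)^2}{g^2}\varphi(g)\,dg\le\frac{\|\varrho\|_\infty}{|y|}\,\mathbb E\varphi(y/\epsilon)\le\frac{C\min(1,y^{-2})}{|y|}.
$$

The square root is integrable, so $\ln\mathcal M_{l-1}\le CD$. If $A\ge2CD$, this halves $A$. Otherwise (b) removes a fixed fraction of $A$. ∎

For noise with a bounded density we may give the decoder $y^L$ itself, with reference measure $\lambda^{\otimes D_L}$. The recursion then starts from $\ln\mathcal M_{L-1}\le CD_L$ and covers every $\delta\ge0$.

### B.4 A block of layers

**Proposition 9.** *There is $C_0$ with the following property. For every sufficiently large $K$ there are a pruning rule and constants $c_K,C_K$ such that, if layers $l-K+1,\dots,l$ are pruned and have width at least $D$, then*

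$$
\mathcal M_l\le e^A,\quad0\le A\le c_KD\qquad\Longrightarrow\qquad\ln\mathcal M_{l-K}\le C_0\chi^KA+C_K.
$$

*Proof.* We may assume that $D$ is large in terms of $K$, since otherwise Proposition 8(a) suffices.

The correlation $X\cdot X'$ is close to $c^*$ rather than to zero. We first remove the common component, which is determined by the weights. Run $\lceil\chi^{-K}\rceil$ auxiliary passes through the block from a fixed input, using dropout with $p=1/\mu_2$. Let $e_0$ be the normalised average of their outputs.

Apply Lemma 4 with $s=\chi^K$ to every pair of passes and every layer. By (2), all pairwise correlations at layer $l$ are $c^*+O(\chi^K)$ on $\{I=1\}$, outside an event of probability $C_Ke^{-2c_KD}$. The implied constant does not depend on $K$.

Let $t=X\cdot e_0$ and $t'=X'\cdot e_0$. Let $\rho$ be the correlation between the components of $X,X'$ orthogonal to $e_0$. When the correlations are as above,

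$$
t,t'=\sqrt{c^*}+O(\chi^K),\qquad\rho=\frac{X\cdot X'-tt'}{\sqrt{(1-t^2)(1-t'^2)}}=O(\chi^K).
$$

Put $t_0=(1+\sqrt{c^*})/2$ and $r=C\chi^K$, and let $\mathcal G=\{|t|,|t'|\le t_0,\ |\rho|\le r/2\}$. For a suitable $C$ and all large $K$, we have $\mathbb P(I=1,\mathcal G^c)\le C_Ke^{-2c_KD}$.

The vector $e=Oe_0$ is uniform and independent of $(t,t',\rho,I)$. The inner expectation in (6) is unchanged by also conditioning on the auxiliary passes. Jensen's inequality therefore bounds the integrand of (6) by

$$
\mathbb E\sqrt{\mathbb E[\Lambda(OX)\Lambda(OX')I\mid e]}. \tag{8}
$$

Given $(e,t,t',\rho,I)$, the normalised components of $OX,OX'$ orthogonal to $e$ form a uniform pair with correlation $\rho$. Put $\alpha=1+r$ and

$$
B=\big(T_t\Lambda^2(e)\;T_{t'}\Lambda^2(e)\big)^{1/2}.
$$

The conditional mean of $\Lambda(OX)\Lambda(OX')$ is always at most $B$. On $\mathcal G$, Lemma 5 applied on the sphere of $e^\perp$ bounds it by

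$$
\big(T_t\Lambda^\alpha(e)\;T_{t'}\Lambda^\alpha(e)\big)^{1/\alpha}+2e^{-(D-2)r^2/8}B.
$$

The average of $B$ over $e$ is at most $\|\Lambda\|_2^2$.

Let $\nu$ be the law of $t$ restricted to $\mathcal G$, which by symmetry is also that of $t'$. Use the arithmetic–geometric mean inequality, Jensen's inequality and Lemma 6. After decreasing $c_K$, expression (8) is at most

$$
\mathbb E\Big(\int\big(T_t\Lambda^\alpha(e)\big)^2\nu(dt)\Big)^{1/(2\alpha)}+C_Ke^{-c_KD}\|\Lambda\|_2\;\le\;C_K\big(\|\Lambda\|_{\alpha^2}+e^{-c_KD}\|\Lambda\|_2\big).
$$

For large $K$ we have $\alpha^2\le2$, and always $2(1-\alpha^{-2})\le4r$. So (7) gives $\mathcal M_{l-K}\le C_K(e^{4rA}+e^{A-c_KD})$, as required. ∎

### B.5 Proofs of the forgetting statements

For geometric widths we prune only the layers above $\theta L$, for a small fixed $\theta>0$. The discarded probability is then exponentially small in $L$. By Lemma 7, it suffices to find an exponentially small upper bound on $\ln\mathcal M_{\lceil\theta L\rceil}$.

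**Theorem 1(b).** Choose $K$ large, with $C_0(b\chi)^K\le1/4$. Choose $\delta_0$ with $4\ln(1+\delta_0^{-2})\le c_Kb^{-K}$. For large $L$, Lemma 7 and Proposition 9 give, by induction on $i$,

$$
\ln\mathcal M_l\le\tfrac12c_K\,4^{-i}nb^{l-K}+2C_K,\qquad l=L-iK\ge\theta L.
$$

The right side is at most $c_Knb^{l-K}$, so the proposition applies at every step.

Choose $\theta$ with $b^{2\theta}<4^{(1-2\theta)/K}$. Near layer $2\theta L$ the bound is then $O(1)$. Applying Proposition 8(a) to the next $\theta L-O(1)$ layers makes it exponentially small. ∎

**Theorem 2(b).** Put $B=2\max(1,\ln(1+\delta^{-2}))$, and take $c\le1$ from Proposition 8(b). Suppose that $b-1\le c/B$, so that $b(1-c/B)<1$. The numbers $A_l=Bnb^L(1-c/B)^{L-l}$ satisfy $A_l\le BD_l$. Hence $\min(A_l,D_l)\ge A_l/B$, and induction gives $\ln\mathcal M_l\le A_l$. For small $\theta$, this is exponentially small at $l=\lceil\theta L\rceil$. ∎

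**Theorem 2(c).** Proposition 8(c) gives $\ln\mathcal M_l\le CD_L(1-c)^{L-l-1}$. Conclude in the same way when $b(1-c)<1$. ∎

### B.6 Upper bounds in Theorem 3

**Bounded density.** Let $L\ge C'\ln N$, with $C'$ large. Prune exactly the layers of width at least $\sqrt L$. By Lemma 4, the discarded probability is $O(1/L)$.

If every layer above $L/2$ is pruned, Proposition 8(c) gives $\ln\mathcal M_{\lfloor L/2\rfloor}\le CN(1-c)^{L/2-1}\le1$. Otherwise one of these layers is narrow, and parts (c) and (a) give $\ln\mathcal M_{\lfloor L/2\rfloor}\le C\sqrt L$.

In both cases, applying part (a) to the remaining layers gives $\ln\mathcal M_0\le o(1)$. Lemma 7 concludes.

**Dropout, equal widths.** With $B$ as above, Proposition 8(b) gives $\ln\mathcal M_0\le BN(1-c/B)^L$. Lemma 7 concludes.

**Dropout, arbitrary widths.** By convexity of total variation, deleting initial layers cannot decrease $\bar\Delta$. We may therefore take $L=\lceil C'\ln^2N\rceil$.

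Perturb the network by replacing each $x^l$, $l\ge1$, with a uniform point of the cap of angular radius $\rho=N^{-10}$ around it. This preserves (5). Averaging over a cap does not increase $L^2$ norms. It also maps $L^1$ to $L^2$ with norm at most $(C/\rho)^{D_l}$.

In the perturbed network we may thus cap every bound $A$ at $CD_l\ln N$ before applying Proposition 8(b). Each layer then multiplies $A$ by at most $1-c/\ln N$. For large $C'$,

$$
\ln\mathcal M_0\le CN\ln N\;e^{-cL/\ln N}=o(1).
$$

It remains to compare the two networks. Couple them with the same weights, masks and resampled points. Suppose that their signals enter a layer at angle $\beta\le N^{-4}$. Their pre-activations are $g$ and $g\cos\beta+\xi\sin\beta$, where $g,\xi$ are independent standard Gaussian vectors.

Outside an event of probability $CN^{-2}$, we have $|\xi_i|\tan\beta\le|g_i|/N$ for every $i$. The two outputs then have the same support $S$. If $|S|\le1$, they coincide after normalisation or resampling. Otherwise their angle is at most

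$$
\frac{\tan\beta}{1-1/N}\cdot\frac{|\xi_S^\perp|}{|g_S|},
$$

where $\xi_S^\perp$ is the component of $\xi_S$ orthogonal to $g_S$.

Given $S$, the last numerator and denominator are independent chi variables with $|S|-1$ and $|S|$ degrees of freedom. Their ratio has mean exactly one.

Stop at the first exceptional layer, or the first angle above $N^{-4}$. Before stopping, each layer multiplies the mean angle by at most $1+2/N$ and adds at most $\rho$. The mean angle thus stays below $2L\rho$. By Markov's inequality, stopping has probability at most $2L^2N^{-6}+CLN^{-2}=o(1)$.

A final angle of at most $N^{-4}$ changes the law of $Y$ by at most $N^{-7/2}/\delta$ in total variation. Hence $\bar\Delta_L=o(1)$ for the original network too. ∎

## C Recovery from an accurate readout

### C.1 Back-projection and Theorem 2(d)

Call a random vector $z\in\mathbb R^{D_l}$ *downstream* if it is a function of $(W^{l+1},\dots,W^L,Y)$. Let $g^l=W^lx^{l-1}$.

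The forward pass uses $W^l$ only through $g^l$. Hence the restriction of $W^l$ to $(x^{l-1})^\perp$ remains standard Gaussian given the earlier layers, $g^l$, the noise and any downstream vector. In particular,

$$
(W^l)^\top z=(g^l\cdot z)\,x^{l-1}+|z|\,\xi, \tag{9}
$$

where $\xi$ is standard Gaussian in $(x^{l-1})^\perp$.

To prove Theorem 2(d), set $\hat x^L=Y/|Y|$. Let $\hat x^{l-1}$ be the normalisation of $(W^l)^\top\operatorname{abs}(\hat x^l)$, where $\operatorname{abs}$ acts entrywise.

Fix $\eta>0$. By Chebyshev's inequality and a union bound, with probability $1-O(1/n)$ all layers satisfy

$$
g^l\cdot\operatorname{abs}(x^l)\ge(\kappa-\eta)\sqrt{D_l},\qquad|g^l|\le(1+\eta)\sqrt{D_l},\qquad|\xi|\le(1+\eta)\sqrt{D_l/b},
$$

and also $|\hat x^L-x^L|\le3\delta\le\kappa/2$.

If $|\hat x^l-x^l|\le\kappa/2$, then (9) bounds the tangent of the next angle by $(1+O(\eta))\,2/(\kappa\sqrt b)$. For small $\eta$ this is below $\kappa/2$, so the bound propagates to layer one.

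In the last step $\xi$ has fixed dimension. Therefore $\hat x^0\to x^0$ in probability as $n\to\infty$, uniformly in $L$. ∎

### C.2 Decoding a block of dropout layers

Assume dropout noise and $1<b\le1/\chi$. Put $k=b/(b-1)$, so that $1/k\le\ln b\le1/(\chi k)$. Write $\sin(u,v)$ for the sine of the angle between the lines through $u$ and $v$. It satisfies the triangle inequality.

**Lemma 10.** *There are constants $C_1,\dots,C_4$, depending only on $p$, for which the following holds with $K_0=\lceil C_2k^2\rceil$ and $\varepsilon=e^{-C_3k}$.*

*Let $l\ge1$ and $1\le K\le K_0$. Suppose that $D_{l+j}=\lceil mb^j\rceil$ for $0\le j\le K$, with $m\ge e^{C_4k}$. From a downstream unit vector $\hat x$ at layer $l+K$, one can compute a downstream unit vector $\hat z$ at layer $l$. Outside an event of probability $e^{-\sqrt m}$, the bound $\sin(\hat x,x^{l+K})\le\varepsilon$ implies*

$$
\sin(\hat z,x^l)\le2e^{C_1k}\varepsilon\le\sqrt p/20.
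$$

*If $K=K_0$, it also implies $\sin(\hat z,x^l)\le\varepsilon$.*

*Proof.* Relabel the layers $0,\dots,K$. Let $S_j$ be the support of $x^j$, and put $s_j=pmb^j/2$. Write $\Pi_T$ for the projection onto the coordinates in $T$, and $v_T=\Pi_Tv$. Then $x^j=g^j_{S_j}/|g^j_{S_j}|$.

The constants are chosen in the following order. Step 3 gives $C_1$, and Step 4 gives $C_2$. Since $b^{K_0}\le e^{Ck}$, we can next choose a small $\eta=e^{-C'k}$ with

$$
\sqrt\eta\,kb^{K_0}\le\frac1{400k^2},\qquad\eta kK_0\le\frac1{100}. \tag{10}
$$

Finally we take $C_3$ large, and then $C_4$.

*The decoder.* A *pattern* is a sequence of sets $T_j\subset\{1,\dots,D_j\}$ with $|T_j|\le(1+\eta)s_j$. It defines subspaces

$$
E_0=\mathbb R^{T_0},\qquad E_j=\Pi_{T_j}W^jE_{j-1}.
$$

For $z^0\in E_0$ put $z^j=\Pi_{T_j}W^jz^{j-1}$. Minimise $\sin(z^K,\hat x)$ over all patterns and all $z^0$ with $z^K\ne0$. Return $\hat z=z^0/|z^0|$.

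**Step 1: the true pass is typical.** By Bernstein's inequality, outside an event of probability $CKe^{-c\eta^2m}$, the following hold for every $j$:

- $|S_j|$ and $|g^j_{S_j}|^2$ lie in $[(1-\eta)s_j,(1+\eta)s_j]$, and $|g^j|^2\le2D_j$;
- at most $\eta s_j/2$ indices $i\in S_j$ have $g_i^j\le\eta/4$.

Thus $(S_j)$ is a pattern, and any $U\subset S_j$ with $|U|>\eta s_j$ has $|x^j_U|>\eta^2$. Comparing with the true pass, the minimiser satisfies $\sin(z^K,\hat x)\le\varepsilon$. Hence $\sin(z^K,x^K)\le2\varepsilon$.

Call $T_j$ *close* if $|S_j\setminus T_j|\le\eta s_j$. A close set differs from $S_j$ in at most $4\eta s_j$ places, so there are at most $e^{\sqrt\eta s_j}$ close sets. The intersection $U_j=S_j\cap T_j$ then has size at least $(1-2\eta)s_j$.

Call a pattern close if all its sets are close. By (10), there are at most $\exp(s_0/(400k^2))$ close patterns.

In Steps 2 and 3 we condition on $x^0$, the masks and the signs of $g^1,\dots,g^K$. This fixes all the $S_j$. Each sign vector is independent of the preceding layers. Given those layers, $W^j$ is therefore Gaussian conditioned only on the signs of $W^jx^{j-1}$.

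Any statistic of $W^j$ that is invariant under sign changes of its rows keeps its unconditioned law. This is because those changes preserve the Gaussian law and act transitively on sign vectors. A similar device appears in Hanin and Nica (2020).

**Step 2: the minimising pattern is close.** Put $d_j=\operatorname{dist}(x^j,E_j)$. If $T_j$ is not close, then $d_j>\eta^2$. The minimiser has $d_K\le2\varepsilon\le\eta^2$, so its last set is close.

Fix $j<K$ and a pattern whose last non-close set is $T_j$. For $i>j$, write

$$
x^{i-1}=P_{E_{i-1}}x^{i-1}+d_{i-1}w,
$$

with $w$ a unit vector orthogonal to $E_{i-1}$. Restricting to the coordinates in $U_i$ gives

$$
d_i\ge\frac{d_{i-1}R_i}{\sqrt{(1+\eta)s_i}},\qquad R_i=\operatorname{dist}\big(\Pi_{U_i}W^iw,\ \Pi_{U_i}W^iE_{i-1}\big).
$$

The statistic $R_i$ is invariant under row sign changes. Given the earlier layers, it is thus a chi variable with

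$$
\nu_i=|U_i|-\dim E_{i-1}\ge s_i-s_0-3\eta s_i
$$

degrees of freedom.

Choose an even integer $\theta$ between $(s_{j+1}-s_0)/4$ and $(s_{j+1}-s_0)/2$. Then $k\theta\ge s_0/4$, and

$$
s_0+\theta\le s_{j+1}\Big(1-\frac1{2k}\Big)\le s_ie^{-(i-j)/(2k)}.
$$

The conditional mean of $R_i^{-\theta}$ is at most $(\nu_i-\theta)^{-\theta/2}$. Therefore

$$
\mathbb E\prod_{i>j}\Big(\frac{(1+\eta)s_i}{R_i^2}\Big)^{\theta/2}\le\prod_{h=1}^{K}\Big(\frac{1+\eta}{1-e^{-h/(2k)}-3\eta}\Big)^{\theta/2}\le e^{Ck\theta}.
$$

The last step uses (10) and the finiteness of $\int_0^\infty-\ln(1-e^{-t})\,dt$.

By Markov's inequality, the probability that the pass is typical and this pattern has $d_K\le2\varepsilon$ is at most $(2\varepsilon\eta^{-2}e^{Ck})^\theta$.

The number of such patterns is at most $2^{D_0+\dots+D_j}e^{s_0}\le e^{Ck\theta}$, because $s_0+\dots+s_j=(s_{j+1}-s_0)/(b-1)$. For large $C_3$, a union bound excludes all of them, for every $j$, outside an event of probability $Ke^{-s_0/4}$.

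**Step 3: close patterns are well conditioned.** We use the following bound (Davidson and Szarek, 2001). With probability at least $1-2e^{-t^2/2}$, an $M\times d$ standard Gaussian matrix maps every unit vector to a vector whose length is within $\sqrt d+t$ of $\sqrt M$.

Take $t=\sqrt{s_0}/(10k)$. Apply the bound to $\Pi_{U_j}W^j$ restricted to $F_j=\operatorname{span}(x^{j-1},E_{j-1})$. Singular values are invariant under row sign changes. The bound therefore holds for all $j$ and all close patterns, outside an event of probability $2K\exp(-s_0/(400k^2))$.

We have $(\sqrt{\dim F_j}+t)/\sqrt{|U_j|}\le e^{-j/(4k)}$. The condition numbers $\kappa_j$ of these maps thus satisfy

$$
\prod_j\kappa_j\le\prod_{j\ge1}\frac{1+e^{-j/(4k)}}{1-e^{-j/(4k)}}\le e^{C_1k}.
$$

Let $g=g^j$, $g'=W^jz^{j-1}$ and $U=U_j$. For every real $\lambda$,

$$
|g_{S_j}-\lambda g'_{T_j}|^2\ge|g_{S_j\setminus T_j}|^2+|g_U-\lambda g'_U|^2\ge|g_{S_j}|^2\sin^2(g_U,g'_U).
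$$

Hence $\sin(x^j,z^j)\ge\sin(g_U,g'_U)\ge\sin(x^{j-1},z^{j-1})/\kappa_j$. It follows that

$$
\sin(x^i,z^i)\le e^{C_1k}\sin(x^j,z^j),\qquad i\le j. \tag{11}
$$

Taking $i=0$ and $j=K$ proves the first conclusion.

**Step 4: a full block reduces the error.** Let $K=K_0$, $T=T_K$ and $g=g^K$. Let $V=\operatorname{span}(g_T,\hat x_T)\subset\mathbb R^T$.

Condition now on the earlier layers, $g$, the masks and $\hat x$. Since $\hat x$ is downstream, $W^K$ is still standard Gaussian on $(x^{K-1})^\perp$. Apply the same singular value bound and union bound. For every close pattern and every unit vector $w\in F_K\cap(x^{K-1})^\perp$, the vector $\xi=\Pi_TW^Kw$ then satisfies

$$
|P_V\xi|\le2\sqrt{s_0},\qquad\tfrac12\sqrt{s_K}\le|P_{V^\perp}\xi|\le2\sqrt{s_K}.
$$

Steps 1 and 3 also give $\tfrac12\sqrt{s_K}\le|g_T|\le C\sqrt{s_K}$.

Let $\tau=\sin(x^{K-1},z^{K-1})$, which is at most $1/2$ by (11). After rescaling,

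$$
z^K=\sqrt{1-\tau^2}\,g_T+\tau\xi
$$

for such a vector $\xi$. Put

$$
\beta=\sin(g_T,\hat x_T),\qquad\beta'=\sin(P_Vz^K,\hat x_T),\qquad\gamma=|P_{V^\perp}z^K|/|z^K|.
$$

The bounds above give $\gamma\ge c\tau$ and $\beta\le\beta'+\zeta\tau$, where $\zeta=Cb^{-K/2}$.

The vector $g_T$ is itself a candidate, through the pattern $(S_0,\dots,S_{K-1},T)$. Both $g_T$ and $z^K$ are supported on $T$. Minimality therefore gives

$$
\beta'^2+(1-\beta'^2)\gamma^2=\sin^2(z^K,\hat x_T)\le\min(\beta^2,\varepsilon^2).
$$

Thus $\beta'\le\varepsilon$, and

$$
c\tau^2\le\beta^2-\beta'^2\le\zeta\tau(2\varepsilon+\zeta\tau).
$$

For large $C_2$ the number $\zeta$ is small, so $\tau\le C\zeta\varepsilon$. By (11),

$$
\sin(x^0,z^0)\le Ce^{C_1k}e^{-K_0/(2k)}\varepsilon\le\varepsilon.
$$

For large $C_4$, the exceptional probabilities in the four steps sum to at most $e^{-\sqrt m}$. ∎

### C.3 Proof of Theorem 2(a)

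Choose the constant in the theorem so that $2\delta\le\varepsilon$, and let $n\ge e^{C_4k}$. With probability $1-o(1)$ as $n\to\infty$, we have $\sin(Y,x^L)\le\varepsilon$.

Apply Lemma 10 to successive full blocks, starting from the output. Finish with at most one shorter block, ending at layer one. The total failure probability is at most

$$
\sum_le^{-\sqrt{nb^l}}\le Cke^{-\sqrt n}.
$$

We obtain a downstream unit vector $\hat z$ with $\sin(\hat z,x^1)\le\sqrt p/20$.

The vector $x^1$ has nonnegative entries. Choose the sign of $\hat z$ for which its positive part has the larger norm. Then $|\hat z-x^1|\le\sqrt p/10$. With probability $1-o(1)$,

$$
g^1\cdot\hat z\ge|g^1_{S_1}|-|g^1|\sqrt p/10\ge c\sqrt n.
$$

By (9), the normalisation of $(W^1)^\top\hat z$ converges in probability to $x^0$, uniformly in $L$. ∎

### C.4 Lower bounds in Theorem 3

**Bounded density.** Apply Theorem 1(a) with $b=2/\chi$ and a large fixed $n$. The widths stay below $N$ for at least $c\ln N$ layers.

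**Dropout.** Put $k=c_0\ln N$, where $c_0\max(C_3,C_4)\le1/8$. Let

$$
b=\frac k{k-1},\qquad n=N^{1/4},\qquad L=1+\Big\lfloor\frac{\ln N}{4\ln b}\Big\rfloor\ge c\ln^2N.
$$

Take $D_l=\lceil nb^l\rceil\le\lceil N^{1/2}\rceil$ for $1\le l<L$, and $D_L=N$.

With probability $1-o(1)$ we have $g^L\cdot Y\ge c\sqrt N$ and $|Y|\le1+2\delta$. By (9), with probability $1-o(1)$,

$$
\sin\big((W^L)^\top Y,\ x^{L-1}\big)\le C_\delta N^{-1/4}\le e^{-C_3k}=\varepsilon.
$$

This estimate is downstream at layer $L-1$. For large $N$ we also have $b\le1/\chi$ and $n\ge e^{C_4k}$, and $ke^{-\sqrt n}\to0$. The argument of Section C.3 therefore recovers $x^0$ with vanishing error. Hence $\Delta_L(a,a')\to1$ as $N\to\infty$. ∎
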